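\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Rep}{Rep}

\begin{document}

\title{FedMABA Revisited: Towards a Short Convergence Proof through One Self-Bounding Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedMABA pursues fairness in federated learning by reweighting clients with a bandit rule. Its convergence theorem asserts the rate $\cO(1/\sqrt{NKT}+1/T)$ for $N$ clients, $K$ local steps and $T$ rounds, but does not name the objective to which the rate refers. We give a three-step proof in which one linear inequality replaces the usual analysis of client drift. It yields the asserted rate for the weighted objective with fixed weights, and for the adaptive algorithm with a bandit step of order $1/T$. For general adaptive weights it yields the rate plus an explicit error term. Two-client examples show that this term is needed, so the unrestricted reading of the theorem is false. The accompanying generalization bounds are also proved, with smaller constants.
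\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a common model and keep their data private \cite{fedavg}. When their data differ, the model can serve some of them much worse than others. Wang, Wang, Guo, Zhang and Tang \cite{maba} address this with FedMABA, which moves aggregation weight towards clients with high loss. They state a generalization bound (their Theorem~1 and Corollary~1) and a convergence theorem (their Theorem~2), which is our main subject. Their proofs are deferred to an external repository, which we have not consulted.

The convergence theorem bounds $\min_t\E|\nabla f(w^t)|^2$ without defining $f$, and its assumptions are given only in words. It therefore has to be made precise before it can be proved. In this paper, we:
\begin{enumerate}
\item Prove the stated rate, with explicit constants and for every $T$, when $f=\sum_iq_iF_i$ and $q$ is the fixed vector of aggregation weights. This is the objective in Eq.~(1) of \cite{maba}, and the setting of \cite{fednova}, whose assumptions \cite{maba} follows.
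\item Cover adaptive weights by the same proof, even when they depend on the current round's noise. The cost is one extra term. With bounded losses and a bandit step of order $1/T$, the stated rate holds for the moving weighted objective.
\item Show that a restriction is unavoidable. With a constant bandit step, the rate is false for the uniform average, for the moving weighted objective, and for the fair objectives of \cite{maba}.
\item Derive both generalization bounds from one lemma.
\end{enumerate}

\section{Related Work}

\noindent\textbf{Fair aggregation} by reweighting goes back to \cite{afl,qffl}. The weight update of FedMABA comes from BanditMTL \cite{banditmtl}. The closest statement to its convergence theorem is the one for FedEBA+ \cite{eba}, which has almost the same step-size conditions and a bound expressed through a fixed weight vector.

\medskip
\noindent\textbf{Convergence proofs for local SGD} usually estimate the \emph{squared} distance between local and server models. The standard route derives a recursion with a tuned Young inequality and unrolls it \cite{scaffold,reddi,yang}. FedNova \cite{fednova}, the closest earlier analysis, instead sums the squared distances and absorbs the sum into the left-hand side. It also shows, by a quadratic example that our examples adapt, that mismatched weights cause an error floor. Recent analyses in other settings still work with squared drift \cite{morishita,abc}. Our descent step is the biased-SGD estimate of Ajalloeian and Stich \cite{biased}.

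\medskip
\noindent\textbf{Rademacher bounds} through symmetrization and bounded differences are classical \cite{bm,ssbd}, and applying bounded differences just once, to a difference, is a known device. Centering the loss class to bring out its variance is studied in \cite{cr}. We claim no new technique in this part.

\medskip
\noindent Absorption and biased descent are thus existing ideas. The simplification here is to apply them before squaring. A single quantity per client satisfies a linear inequality and controls both the drift and the reweighting error. The descent estimate is then read as a bound in a seminorm, where all errors add by the triangle inequality. There is no recursion to unroll, no Young parameter to tune, and no cross term between the noise and later iterates to estimate.

\section{Preliminaries and Metrics}

\subsection{Basic Federated Learning}
Client $i\in\{1,\dots,N\}$ has objective $F_i(w)=\E_{\xi\sim D_i}F_i(w,\xi)$. We write $|\cdot|$ for the Euclidean norm and $u=(1/N,\dots,1/N)$. For probability vectors $a,q$, let
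\[
\chi^2(a\|q)=\sum_i\frac{(a_i-q_i)^2}{q_i},
\]
with $0/0=0$. In particular, $\chi^2(q\|u)=N|q|^2-1$.

\subsection{Fairness via Variance}
The sample $S$ consists of independent points $\xi_i^j\sim D_i$, $1\le j\le n_i$. Let $\hat F_i(w)=n_i^{-1}\sum_jF_i(w,\xi_i^j)$, and put
\[
F_S=\frac1N\sum_i\hat F_i,\qquad F_D=\frac1N\sum_iF_i .
\]
Disparity between clients is measured by
\[
\sd(w)=\Big(\frac1N\sum_i\big(\hat F_i(w)-F_S(w)\big)^2\Big)^{1/2},
\]
which is denoted $Var(F)$ in Corollary~1 of \cite{maba}.

\subsection{The Fair Objectives}
FedMABA is motivated by the mean client loss plus $\sqrt\rho$ times the standard deviation of the client losses. It replaces this by the robust objective $\max_{p\in\mathcal P}\sum_ip_iF_i$, where $\mathcal P$ is the set of probability vectors with $\KL(p\|u)\le\rho$.

\section{Analysis of FedMABA}

The convergence proof in Sec.~\ref{sec:conv} is independent of Sec.~\ref{sec:gen}.

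\subsection{Generalization via Performance Disparities}\label{sec:gen}

\begin{assumption}[Bounded Loss]\label{as:loss}
For all $i$, $w$, $\xi$, $\xi'$, we have $|F_i(w,\xi)-F_i(w,\xi')|\le c$.
\end{assumption}

Suprema are over the hypothesis space and are assumed measurable. With independent uniform signs $\tau$, define
\begin{align*}
\Rep&=\sup_w\big(F_D(w)-F_S(w)\big),\\
\mathcal R&=\E_\tau\sup_w\sum_{i,j}\frac{\tau_{ij}F_i(w,\xi_i^j)}{Nn_i}.
\end{align*}
We use McDiarmid's inequality \cite{mcd}: if a function $Z$ of independent arguments changes by at most $b_j$ when its $j$th argument changes, then with probability at least $1-\delta$,
\[
Z\le\E Z+\Big(\tfrac12\ln(1/\delta)\sum\nolimits_jb_j^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem}
Let the $X_j$ be finitely many independent variables. Suppose that for each $w$, the values of $\phi_j(w,\cdot)$ differ by at most $c_j$, and that $\sum_jc_j^2\le c^2/N$. Put
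\begin{align*}
Y&=\sup_w\sum\nolimits_j\big(\E\phi_j(w,X_j)-\phi_j(w,X_j)\big),\\
R&=\E_\tau\sup_w\sum\nolimits_j\tau_j\phi_j(w,X_j).
\end{align*}
Then $Y\le2R+3c\sqrt{\ln(1/\delta)/(2N)}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Changing $X_j$ changes each of $Y$ and $R$ by at most $c_j$. So $R$ is either always infinite, and there is nothing to prove, or bounded. Let $X'$ be an independent copy of $X$. By Jensen's inequality and the symmetry between $X_j$ and $X_j'$,
\[
\E Y\le\E\sup_w\sum\nolimits_j\tau_j\big(\phi_j(w,X_j')-\phi_j(w,X_j)\big)\le2\E R .
\]
Apply McDiarmid's inequality to $Y-2R$, with $b_j=3c_j$.
\end{proof}

\begin{theorem}[Generalization Gap]\label{thm:gen}
Under Assumption~\ref{as:loss}, with probability at least $1-\delta$,
\[
\Rep\le2\mathcal R+3c\sqrt{\ln(1/\delta)/(2N)} .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem} to the sample points, with $\phi_{ij}=F_i(w,\xi_i^j)/(Nn_i)$. Here $\sum_{i,j}c^2/(Nn_i)^2\le c^2/N$.
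\end{proof}

\begin{corollary}[Excess Risk]\label{cor:gen}
Let $w_S$ minimize $F_S$ and $w^*$ minimize $F_D$. Under Assumption~\ref{as:loss}, with probability at least $1-2\delta$,
\[
F_D(w_S)-F_D(w^*)\le2\sup_w\sd(w)+2c\,\frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt N}.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem} to the $N$ client datasets, with $\phi_i=(\hat F_i-F_D)/N$ and $c_i=c/N$. Then $Y=\Rep$. Writing $\bar\tau=N^{-1}\sum_i\tau_i$, Cauchy--Schwarz gives
\begin{align*}
\sum_i\tau_i\phi_i&=\frac1N\sum_i\tau_i(\hat F_i-F_S)+\bar\tau(F_S-F_D)\\
&\le\sd(w)+c|\bar\tau| .
\end{align*}
Hence $R\le\sup_w\sd(w)+c/\sqrt N$. The excess risk is at most $\Rep+F_S(w^*)-F_D(w^*)$. By McDiarmid's inequality, the last difference is at most $c\sqrt{\ln(1/\delta)/(2N)}$ with probability at least $1-\delta$. Add the two bounds.
\end{proof}

\begin{remark}
Since $2\ln2>1$, these results imply the bounds of \cite{maba}, whose last terms are $3c$ and $4c$ times $\sqrt{2\ln(2/\delta)/N}$. Our $F_S$ weights clients equally, as $\mathcal R$ and $\sd$ do. It agrees with the pooled mean in \cite{maba} when the $n_i$ are equal.

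For unequal sizes the pooled version fails. Let $w$ range over Borel subsets of $[0,1]$. Give client~1 $n$ uniform points with loss $\mathbf 1\{\xi\notin w\}$, and every other client one point with zero loss. Client~1's sample is an empirical minimizer with pooled gap and excess risk $n/(n+N-1)$, although $\mathcal R\le1/N$ and $\sd\le N^{-1/2}$.
\end{remark}

\subsection{Allocation and Aggregation}

In round $t$, each client starts from $w_{i,0}=w^t$, with $w^0$ fixed, and takes $K$ steps $w_{i,k+1}=w_{i,k}-\eta_cg_{i,k}$. The server forms $w^{t+1}=w^t+\eta_s\sum_ia_i^t(w_{i,K}-w^t)$ for a probability vector $a^t$. (The factor $\eta_s$ is an input of the algorithm in \cite{maba} and is used in its theorem, though missing from its displayed update.) Unselected clients can be run virtually and given weight zero. Put
\[
h=\eta_s\eta_cK,\qquad d_i=\frac1K\sum_{k<K}g_{i,k},
\]
so that $w^{t+1}=w^t-h\sum_ia_i^td_i$.

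With full participation, FedMABA uses $a^t=\alpha p^{t+1}+(1-\alpha)u$. Here $p^0=u$ and, for the vector $\ell^t$ of reported losses,
\begin{equation}\label{eq:mab}
p^{t+1}=\arg\max_{p\in\mathcal P}\big\{\eta_b\langle\ell^t,p\rangle-\KL(p\|p^t)\big\}.
\end{equation}
Explicitly, $p_i^{t+1}\propto(p_i^te^{\eta_b\ell_i^t})^{1/(1+\lambda)}$, where $\lambda\ge0$ is the least value that puts this vector in $\mathcal P$.

\subsection{Convergence Analysis}\label{sec:conv}

Fix a probability vector $q$. Let $f=\sum_iq_iF_i$ and $\Delta=f(w^0)-\inf f<\infty$. We formalize the four conditions of \cite{maba} as follows, taking the first three from \cite{fednova}.

\begin{assumption}\label{as:conv}
\begin{enumerate}
\item Each $\nabla F_i$ is $L$-Lipschitz.
\item Given everything before local step $k$, the errors $\zeta_{i,k}=g_{i,k}-\nabla F_i(w_{i,k})$ are independent across clients, with mean zero and second moment at most $\sigma^2$.
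\item $\sum_iq_i|\nabla F_i|^2\le\beta^2|\nabla f|^2+A^2$, where $\beta=\sqrt{\gamma^2+1}$.
\item $\chi^2(q\|u)\le\kappa$.
\end{enumerate}
\end{assumption}

By (2), the errors within a round are pairwise orthogonal in $L^2$. Write $\theta=\eta_cKL$, $s=\sigma/\sqrt K$ and $B=A+s$.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{as:conv} hold, and let the $a^t$ be any random weights with $\chi^2(a^t\|q)\le\varepsilon$. Suppose that $Lh\le1$, $\theta<1$ and
\[
\nu:=\frac{\theta+\sqrt\varepsilon}{1-\theta}\le\frac1{2\beta}.
\]
Then $\Psi:=T^{-1}\sum_{t<T}\E|\nabla f(w^t)|^2$ satisfies
\begin{equation}\label{eq:general}
\Psi\le\frac{4\Delta}{hT}+\frac{8Lh(1+\kappa)\sigma^2}{NK}+8\nu^2B^2 .
\end{equation}
In particular, let $\varepsilon\le1/(16\beta^2)$ and choose
\begin{equation}\label{eq:steps}
\eta_c=\frac1{8\beta KL\sqrt T},\qquad\eta_s=8\beta\min\{\sqrt{NK},\sqrt T\}.
\end{equation}
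Then, for every $T\ge1$,
\begin{equation}\label{eq:rate}
\Psi\le\frac{4L\Delta+8(1+\kappa)\sigma^2}{\sqrt{NKT}}+\frac{4L\Delta+B^2}{T}+21\varepsilon B^2 .
\end{equation}
\end{theorem}

\begin{proof}
Condition on everything before round $t$. Write $w=w^t$, $G_i=\nabla F_i(w)$, $G=\nabla f(w)$ and $\|X\|=(\E|X|^2)^{1/2}$.

\emph{Step 1: one inequality per client.} Let
\[
U_i=\max_{k\le K}\Big\|\frac1K\sum_{j<k}g_{i,j}\Big\|,
\]
which is finite by (1), (2) and induction on $k$. Since $w_{i,k}-w=-\eta_c\sum_{j<k}g_{i,j}$, the vectors $e_{i,k}=\nabla F_i(w_{i,k})-G_i$ satisfy $\|e_{i,k}\|\le\theta U_i$. Substituting $g_{i,j}=G_i+\zeta_{i,j}+e_{i,j}$ in the definition of $U_i$ gives
\begin{equation}\label{eq:self}
U_i\le|G_i|+s+\theta U_i .
\end{equation}
By (3), therefore,
\[
U:=\Big(\sum\nolimits_iq_iU_i^2\Big)^{1/2}\le\frac{\beta|G|+B}{1-\theta}.
\]

\emph{Step 2: three errors.} The direction $d=\sum_ia_i^td_i$ satisfies $d-G=z+e+r$, where
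\begin{gather*}
z=\frac1K\sum_{i,k}q_i\zeta_{i,k},\qquad e=\frac1K\sum_{i,k}q_ie_{i,k},\\
r=\sum_i(a_i^t-q_i)d_i .
\end{gather*}
We have $\E z=0$, $\|z\|\le|q|s$ by orthogonality, and $\|e\|\le\theta U$. Cauchy--Schwarz gives $|r|^2\le\varepsilon\sum_iq_i|d_i|^2$ pointwise. Since $\|d_i\|\le U_i$, it follows that $\|r\|\le\sqrt\varepsilon\,U$.

\emph{Step 3: descent.} Let $\Var X=\E|X-\E X|^2$ and
\[
\|X\|_*^2=|\E X|^2+Lh\Var X .
\]
This nonnegative quadratic form defines a seminorm, and $\|X\|_*\le\|X\|$ because $Lh\le1$. Smoothness and $Lh\le1$ give
\begin{align*}
\E f(w-hd)-f(w)&\le-h\langle G,\E d\rangle+\tfrac{Lh^2}2\big(|\E d|^2+\Var d\big)\\
&\le\tfrac h2\big(\|d-G\|_*^2-|G|^2\big).
\end{align*}
Put $H=\sqrt{Lh}\,|q|s+\nu B$. By Steps 1 and 2,
\[
\|d-G\|_*\le\sqrt{Lh}\,|q|s+(\theta+\sqrt\varepsilon)U\le\tfrac12|G|+H .
\]
The square of this is at most $\frac12|G|^2+2H^2$, so
\begin{equation}\label{eq:round}
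\E f(w^{t+1})\le f(w^t)-\tfrac h4|\nabla f(w^t)|^2+hH^2 .
\end{equation}
Take full expectations and sum over $t$ to get $\Psi\le4\Delta/(hT)+4H^2$. As $|q|^2\le(1+\kappa)/N$, this proves \eqref{eq:general}.

Under \eqref{eq:steps}, $\theta=1/(8\beta\sqrt T)$ and $Lh=\min\{\sqrt{NK/T},1\}$. Also $\nu\le\frac87(\theta+\sqrt\varepsilon)\le3/(7\beta)$ and $8\nu^2\le21(\theta^2+\varepsilon)\le1/T+21\varepsilon$. Substituting gives \eqref{eq:rate}.
\end{proof}

\begin{corollary}[The Rate of FedMABA]\label{cor:rate}
Use the step sizes \eqref{eq:steps}. Then
\[
\min_{t<T}\E|\nabla f(w^t)|^2=\cO\Big(\frac1{\sqrt{NKT}}+\frac1T\Big)
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Fixed weights.} Assumption~\ref{as:conv} holds and $a^t=q$ for all $t$.
\item[(b)] \emph{Uniform objective.} Assumption~\ref{as:conv} holds with $q=u$, and $\chi^2(a^t\|u)\le\varepsilon\le1/(16\beta^2)$ with $\varepsilon=\cO(1/\sqrt{NKT}+1/T)$.
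\item[(c)] \emph{Moving objective.} All clients participate, and the weights follow \eqref{eq:mab} with $\alpha<1$ and $\eta_b=b/T$. In round $t$, $f$ means $f_t=\sum_ia_i^{t-1}F_i$, with $a^{-1}=u$. Assumption~\ref{as:conv} holds for every $q=a^{t-1}$, with common constants. All $F_i(w^t)$ and $\ell_i^t$ lie in a fixed interval of length $c$, and $T\ge\max\{N,\,16\beta^2b^2c^2/(1-\alpha)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Cases (a) and (b) follow at once from \eqref{eq:rate}, with $\varepsilon=0$ in (a).

For (c), let $v=\|p^{t+1}-p^t\|_1$. Pinsker's inequality, followed by comparison of the maximizer in \eqref{eq:mab} with the feasible point $p^t$, gives
\[
\tfrac12v^2\le\KL(p^{t+1}\|p^t)\le\eta_b\langle\ell^t,p^{t+1}-p^t\rangle\le\tfrac12\eta_bcv .
\]
Thus $v\le bc/T$. Since $a_i^{t-1}\ge(1-\alpha)/N$ and $T\ge N$,
\[
\chi^2(a^t\|a^{t-1})\le\frac{Nv^2}{1-\alpha}\le\frac{b^2c^2}{(1-\alpha)T}=:\varepsilon\le\frac1{16\beta^2}.
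\]
Inequality \eqref{eq:round} was proved conditionally on the past, so it applies with $q=a^{t-1}$. Moreover $(f_t-f_{t-1})(w^t)\le bc^2/(2T)$, whence
\[
\sum_{t<T}\big(f_t(w^t)-f_t(w^{t+1})\big)\le c+bc^2/2 .
\]
So \eqref{eq:rate} holds with $\Delta$ replaced by $c+bc^2/2$.
\end{proof}

\begin{remark}[Comparison of hypotheses]
The choices \eqref{eq:steps} have the orders prescribed in \cite{maba}, and \eqref{eq:general} covers other constants. The client-step conditions there give $\theta<1/8$ and $\theta^2\beta^2<1/40$, which imply our condition on $\nu$ when $\varepsilon=0$. The server-step condition there involves an undefined symbol. We use $Lh\le1$, which the cap in \eqref{eq:steps} secures for all $T$.

The divergence in condition (4) is not specified in \cite{maba}. We use it only to bound $|q|^2$. Under any other choice, the theorem holds with $N|q|^2$ in place of $1+\kappa$, the same factor as in \cite{eba}.
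\end{remark}

\begin{remark}[Client sampling]\label{rem:sample}
The proof uses $\varepsilon$ only through $\|r\|_*\le\sqrt\varepsilon\,U$. If $a^t$ has conditional mean $q$ given the past and all the $d_i$, then $\E r=0$, so $\varepsilon$ can be replaced by $Lh\varepsilon$. For the plain average of $m$ clients sampled uniformly and independently of the noise, with $q=u$, the variance of a sample mean gives $\|r\|^2\le U^2/m$. Then $\varepsilon$ can be replaced by $Lh/m$. For fixed $N$ and $K$, both cases give $\cO(1/\sqrt T)$.
\end{remark}

\section{Examples}

This section shows why the theorem of \cite{maba} cannot be proved without restrictions.

\subsection{Losses and Hyper-parameters}

Take $N=2$, $w\in\mathbb R$ and
\[
F_1(w,\xi)=\tfrac12(w-1)^2+M\xi,\qquad F_2(w)=\tfrac12(w+1)^2,
\]
where $\xi=\pm1$. Gradients are exact, and Assumption~\ref{as:conv} holds for every $q$ with $L=A=\kappa=1$ and $\sigma=\gamma=0$. Let $\eta_c\le1$ and $0<h\le1/2$, as is the case under the prescribed step sizes for large $T$. Computing the local steps gives
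\begin{equation}\label{eq:ex}
w^{t+1}=(1-x)w^t+x(a_1^t-a_2^t),
\end{equation}
where $x=hK^{-1}\sum_{k<K}(1-\eta_c)^k$. Thus $0<x\le h$ and $x\ge(1-\theta)h$. If $|w^0|\le1$, all server and local iterates remain in $[-1,1]$.

Fix $\alpha\in(0,1]$, $\eta_b>0$ and $0<\rho<\ln2$. Then $\mathcal P=\{p:1-\pi\le p_1\le\pi\}$ for some $\pi\in(\frac12,1)$. Choose $M$ with
\[
\eta_b(M-2)>2\ln\frac\pi{1-\pi}.
\]
Under full participation, the unconstrained update in \eqref{eq:mab} then leaves $\mathcal P$ in every round, on the side determined by the sampled sign $\xi_t$. This holds whether losses are reported at server or local iterates. Consequently
\[
a_1^t-a_2^t=\mu\xi_t,\qquad\mu=\alpha(2\pi-1)>0 .
\]

\subsection{Results}

\begin{enumerate}
\item[(a)] \textbf{The uniform objective.} Let $\xi\equiv1$ and $w^0=\mu$. By \eqref{eq:ex}, $w^t=\mu$ for all $t$. For $f=(F_1+F_2)/2$,
\[
|\nabla f(w^t)|^2=\mu^2=\chi^2(a^t\|u)\,A^2 .
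\]
So the claimed rate fails, and the term $\varepsilon A^2$ in \eqref{eq:rate} is necessary up to a constant factor.

\item[(b)] \textbf{The moving and fair objectives.} Let the $\xi_t$ be independent fair signs and $w^0=\mu$. Since $\xi_t$ is independent of $w^t$,
\[
\E|\nabla f_{t+1}(w^t)|^2=\E(w^t-\mu\xi_t)^2\ge\mu^2 .
\]
Also $\nabla f_0(w^0)=\mu$ and $\nabla f_{t+1}(w^{t+1})=(1-x)\nabla f_{t+1}(w^t)$. Hence $\E|\nabla f_t(w^t)|^2\ge\mu^2/4$ for all $t$. The rate fails whether one uses the old or the new weights, so Corollary~\ref{cor:rate}(c) does not extend to constant $\eta_b$.

Both fair objectives here have the form $\frac12(w^2+1)+\omega|w|$, with $\omega=\sqrt\rho$ or $\omega=2\pi-1$. By \eqref{eq:ex}, $w^t\ne0$ with probability at least $1/2$. Their expected squared gradient is therefore at least $\omega^2/2$ in every round, whichever subgradient is used at $0$.

\item[(c)] \textbf{Partial participation.} Select one client uniformly in each round and let $w^0=1$. Then $a_1^t-a_2^t$ is a fresh fair sign, so $\E(w^{t+1})^2=(1-x)^2\E(w^t)^2+x^2$. By induction, $\E(w^t)^2\ge x/2$. Under \eqref{eq:steps} with $T\ge8K$, this is of order $\sqrt{K/T}$. For the uniform objective it exceeds the claimed rate by a factor of order $K$, so a sampling term as in Remark~\ref{rem:sample} is needed.
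\end{enumerate}

\section{Conclusion and Future Works}

The convergence rate stated for FedMABA follows from the self-bounding inequality \eqref{eq:self} and one descent step. It holds for fixed weights, for weights close to uniform, and for weights that adapt with a step of order $1/T$. It does not hold for unrestricted bandit parameters. The examples leave room for a weaker guarantee with a constant bandit step, such as stationarity of a smoothed robust objective, which we have not addressed.

\end{document}
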